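# On the slowest rates of convergence in mean for sample average approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how slowly the expected optimality gap of sample average approximation solutions can decrease when the stochastic programme is held fixed. Suppose that the random objective is Lipschitz on a compact subset of $\mathbb R^n$ with a square-integrable modulus or, more generally, that it has polynomial uniform covering numbers and a square-integrable envelope. We prove that the expected gaps are then square summable over the sample size $N$, which is strictly stronger than the rate $o(N^{-1/2})$. In the more general class this test is exact: a positive nonincreasing sequence $r_N$ bounds the expected gaps of some problem from below if and only if $\sum r_N^2<\infty$. Under a moment of order $2+\delta$ the exact test becomes $\sum r_N/\sqrt N<\infty$, and one-dimensional convex problems already attain it. Lorentz conditions on the envelope give exact tests in between. No such test holds for the bias of the optimal value, or under the functional central limit theorem alone.

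**Keywords** Stochastic programming · Sample average approximation · Optimality gap · Rates of convergence in mean · Integral tests

## 1 Introduction

Consider the stochastic programme

$$\min_{x\in\mathcal X}\big\{f(x):=\mathbb E[h(x,\xi)]\big\}\tag{1}$$

and, for independent copies $\xi_1,\xi_2,\dots$ of $\xi$, its sample average approximation (SAA)

$$\min_{x\in\mathcal X}\Big\{\hat f_N(x):=\frac1N\sum_{i=1}^Nh(x,\xi_i)\Big\}.\tag{2}$$

Write $f^*$ and $\hat f_N^*$ for the two infima, and $\hat x_N^*$ for a measurable solution of (2) whenever one exists. As in Mak et al (1999), the quality of a point is measured by its optimality gap $\Gamma(x):=f(x)-f^*$, whose empirical version is $\widehat\Gamma_N(x):=\hat f_N(x)-\hat f_N^*$.

For Lipschitz objectives with a square-integrable modulus, Shapiro (1991) found the limit law of $\sqrt N(\hat f_N^*-f^*)$. Under the same assumptions, Banholzer et al (2022) used the law of the iterated logarithm to obtain rates that hold almost surely and in mean. Their results imply $\mathbb E[\Gamma(\hat x_N^*)]=o(\sqrt{\log\log N/N})$ without any growth condition on $f$. Nguyen et al (2026) extended this approach to VC-subgraph classes with a square-integrable envelope, where maximal inequalities give $O(N^{-1/2})$ in mean.

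Localisation, as in Koltchinskii (2006), gives slightly more. For classification with a VC class, Hanneke and Xu (2025) proved the rate $o(N^{-1/2})$ for every fixed distribution; see also Hanneke and Moran (2026). For infinite classes, Hanneke and Xu also showed that any prescribed sequence of order $o(N^{-1/2})$ is exceeded infinitely often under some distribution. Hence no single faster upper rate is available.

Such lower bounds only concern a subsequence of sample sizes. They do not say whether one problem can be slow at all sample sizes, for example whether $\mathbb E[\Gamma(\hat x_N^*)]$ can be of order $1/\sqrt{N\log\log N}$. Let us call a positive nonincreasing sequence $\{r_N\}$ a *lower rate* of a problem if

$$\mathbb E[\Gamma(\hat x_N^*)]\ge r_N\qquad\text{for all }N .$$

In this paper we ask which sequences are lower rates. We are not aware of earlier work on this question. The answers are integral tests and are listed in Table 1.

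| assumptions on $h$ | possible lower rates |
|---|---|
| bounded, functional central limit theorem | every $r_N=o(N^{-1/2})$ occurs |
| polynomial covering numbers, envelope in $L_2$ | exactly those with $\sum r_N^2<\infty$ |
| Lipschitz on a compact set in $\mathbb R^n$, modulus in $L_2$ | $\sum r_N^2<\infty$ is necessary; $N^{-1/2}(\log N)^{-\alpha}$ occurs for $\alpha>\frac12+\frac1n$ |
| Lipschitz on a compact set in $\mathbb R^n$, modulus in $L_{2+\delta}$ | exactly those with $\sum r_N/\sqrt N<\infty$ |

Table 1: Lower rates for the expected optimality gap of SAA solutions.

The proof starts from an envelope argument. For a fixed process $Z$, the slope of $s\mapsto\max(Z-s\Gamma)$ is minus the gap of the maximiser, so these gaps have a finite integral over $s$. Here $s$ plays the role of $\sqrt N$. This is related to the variational description of excess risk by Bartlett and Mendelson (2006), and it resembles the integration over the signal-to-noise ratio in Guo et al (2005).

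In the SAA setting, however, $Z$ is not fixed. Ever rarer scenarios enter the sample as $N$ grows, and each new group of them can create new errors. This is why the test depends on the moments of $h$. The hardest case is that of exactly two moments. There we show that a class with polynomial covering numbers can respond appreciably to fresh noise on only a few time scales at once.

Section 2 states the assumptions and the known inequalities that we use. Section 3 proves the summability of the expected gaps, and Section 4 constructs problems with prescribed lower rates. Section 5 discusses consequences and limits of the results, and Section 6 concludes.

## 2 Empirical and Gaussian Processes

### 2.1 Assumptions and Notation

The setting of Banholzer et al (2022) is a compact set $\mathcal X\subset\mathbb R^n$ together with the following conditions.

(A1) $\mathbb E[h^2(x_0,\xi)]<\infty$ for some $x_0\in\mathcal X$.

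(A2) Almost surely, $|h(x,\xi)-h(y,\xi)|\le G(\xi)\|x-y\|$ for all $x,y\in\mathcal X$, where $\mathbb E[G^2(\xi)]<\infty$.

We work with an arbitrary set $\mathcal X$ and two weaker conditions.

(E1) There is a measurable $H$ with $|h(x,\cdot)|\le H$ for all $x$ and $\|H\|_2^2:=\mathbb E[H^2(\xi)]<\infty$. There is a countable $\mathcal X_0\subset\mathcal X$ such that each $h(x,\cdot)$ is a pointwise limit of functions $h(x_k,\cdot)$ with $x_k\in\mathcal X_0$.

(E2) There are $A\ge e$ and $v\ge1$ with the following property. For every finite measure $Q$ with $0<\|H\|_{L_2(Q)}<\infty$ and every $0<\epsilon\le1$, the class $\{h(x,\cdot)\}$ is covered by at most $(A/\epsilon)^v$ balls of radius $\epsilon\|H\|_{L_2(Q)}$ in $L_2(Q)$.

Subtracting $h(x_0,\xi)$ from $h$ changes neither $\Gamma$ nor $\widehat\Gamma_N$. After this subtraction and the removal of a null set, (A1)–(A2) imply (E1)–(E2) with $H=\operatorname{diam}(\mathcal X)G$, $A=3$ and $v=n$. Condition (E2) also holds for VC-subgraph classes (van der Vaart and Wellner (1996), Theorem 2.6.7).

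Let $H^*(w):=\inf\{y\ge0:\mathbb P(H(\xi)>y)\le w\}$. For $1\le q\le2$, define the Lorentz norm

$$\|H\|_{2,q}:=\Big(\int_0^1\big(\sqrt w\,H^*(w)\big)^q\,\frac{dw}{w}\Big)^{1/q}.$$

Then $\|H\|_{2,2}=\|H\|_2$ and $\|H\|_{2,1}=2\int_0^\infty\sqrt{\mathbb P(H>y)}\,dy$. The latter norm is familiar from the multiplier central limit theorem (Ledoux and Talagrand (1991), Chapter 10). It is finite if $\mathbb E[H^{2+\delta}]<\infty$ for some $\delta>0$. Since $H^*$ is monotone, we have, up to absolute constants,

$$\|H\|_{2,q}^q\asymp\sum_{l\ge0}\big(2^{-l}H^*(4^{-l-1})\big)^q.\tag{3}$$

We write $\operatorname{Log}y:=\max\{1,\log y\}$, and $\|\cdot\|_\infty$ for the supremum norm over $\mathcal X$. In Sections 2 and 3, $C$ denotes positive constants that depend only on $A$, $v$ and $q$.

### 2.2 Basic Inequalities

Let $\mathcal X$ be finite and assume (E1)–(E2). Theorem 2.14.1 of van der Vaart and Wellner (1996) gives

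$$\mathbb E\Big\|\sum_{i\le k}\big(h(\cdot,\xi_i)-f\big)\Big\|_\infty\le C\sqrt k\,\|H\|_2.\tag{4}$$

Suppose further that $H\le b$, and that $\mathcal D$ is a set of differences $h(x,\cdot)-h(y,\cdot)$ with second moments at most $\delta^2b^2$, where $0<\delta\le1$. Then Corollary 5.1 of Chernozhukov et al (2014) gives

$$\mathbb E\max_{\phi\in\mathcal D}\Big|\sum_{i\le k}\big(\phi(\xi_i)-\mathbb E\phi(\xi)\big)\Big|\le Cb\,(\delta\sqrt k+1)\operatorname{Log}(1/\delta).\tag{5}$$

Both inequalities hold for every law of $\xi$.

Call a finite measure $Q$ *normalised* if $\int H^2dQ\le1$. Let $Z_Q$ be the centred Gaussian process with covariance $\int h(x,\cdot)h(y,\cdot)\,dQ$, and let $d_Q(x,y)$ be the standard deviation of $Z_Q(x)-Z_Q(y)$. For normalised $Q$ and $\epsilon\le1$, the set $\mathcal X$ contains an $\epsilon$-net for $d_Q$ with at most $(C/\epsilon)^v$ points. Dudley's entropy bound and Gaussian concentration (Ledoux and Talagrand (1991), Chapters 3 and 11) then yield, for all $y,\epsilon>0$,

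$$\mathbb P\big(\|Z_Q\|_\infty>C+y\big)\le e^{-y^2/2},\qquad \mathbb E\max_{d_Q(x,x')\le\epsilon}|Z_Q(x)-Z_Q(x')|\le C\sqrt\epsilon.\tag{6}$$

## 3 Rates of Convergence in Mean

We shall bound the nonnegative random variable

$$R_N:=\sup_{x\in\mathcal X}\big\{\Gamma(x)-2\widehat\Gamma_N(x)\big\}.$$

Every solution of (2) has gap at most $R_N$, and every $\epsilon$-optimal solution has gap at most $R_N+2\epsilon$.

Throughout Sections 3.1 and 3.2, $\mathcal X$ is finite, (E1)–(E2) hold and $\|H\|_2>0$. Put

$$Y_N:=\sqrt N(f-\hat f_N),\qquad M_N(s):=\max_x\{Y_N(x)-s\Gamma(x)\}.$$

The function $M_N$ is nonincreasing, and substituting the definitions gives

$$\sqrt N\,R_N=2\big(M_N(\sqrt N/2)-M_N(\sqrt N)\big).\tag{7}$$

### 3.1 Gaussian Approximation

We first sort the scenarios by rarity. After adjoining an independent variable to $\xi$, we may write $H(\xi)=H^*(\theta(\xi))$ with $\theta(\xi)$ uniform on $(0,1]$. For $l\ge0$, set

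$$B_l:=\{4^{-l-1}<\theta\le4^{-l}\},\qquad g_l:=2^{-l}\big(H^*(4^{-l-1})+\|H\|_2\big),\qquad Q_l:=g_l^{-2}\,\mathbb P^\xi(\cdot\cap B_l).$$

Then $H\le2^lg_l$ on $B_l$, so $Q_l$ is normalised. By (3),

$$\|g\|_{\ell^q}\le C\|H\|_{2,q}.\tag{8}$$

Let $t_{-1}:=0$ and $t_j:=\sum_{l\le j}g_l^2$. Let $W_t$ be the $\mathbb R^{\mathcal X}$-valued Gaussian process with independent increments that vanishes for $t\le0$ and, on $[t_{l-1},t_l]$, evolves as a Brownian motion with the covariance of $Z_{Q_l}$ per unit time. Thus $W_{t_j}$ is a sum of independent copies of $g_lZ_{Q_l}$, $l\le j$.

For $s\ge0$ define

$$u(t,s):=\mathbb E\max_x\{W_t(x)-s\Gamma(x)\}.$$

This function is nonnegative, nonincreasing in $s$, and zero for $t\le0$. An average of normalised measures is normalised, so Jensen's inequality and (6) give

$$0\le u(t',s)-u(t,s)\le C\sqrt{t'-t}\qquad(t\le t').\tag{9}$$

The next lemma compares a sample of size about $4^j$ with the Gaussian process at time $t_j$. For real random variables, the use of a truncated variance to obtain summable approximation errors goes back to Friedman et al (1966). The smoothing of the maximum is taken from Chatterjee (2005) and Chernozhukov et al (2014).

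**Lemma 1** *Let $j\ge0$, $4^j\le N<4^{j+1}$ and $s\ge2^{j-1}$. Then*

$$\big|\mathbb E[M_N(s)]-u(t_j,s)\big|\le Ce_j,\qquad e_j:=\sum_{l\ge0}2^{-|j-l|/4}g_l .$$

*Proof* *Step 1: Poissonisation.* Let $\Pi$ be an independent Poisson variable with mean $N$, and put

$$\widetilde Y:=N^{-1/2}\Big(Nf-\sum_{i\le\Pi}h(\cdot,\xi_i)\Big),\qquad\zeta:=\frac{N-\Pi}{\sqrt N}.$$

Applying (4) to $|\Pi-N|$ summands shows that $\mathbb E\|\widetilde Y-Y_N-\zeta f\|_\infty\le CN^{-1/4}\|H\|_2$. Moreover,

$$\max(Y_N+\zeta f-s\Gamma)=\zeta f^*+M_N(s-\zeta).$$

The function $M_N$ is Lipschitz on $\mathbb R$ with constant $\max\Gamma\le2\|H\|_2$. On $[s/2,\infty)$ it is Lipschitz with constant $4\|Y_N\|_\infty/s$, because this number bounds the gap of every maximiser there. The variable $\zeta$ is independent of $Y_N$ and has mean zero and variance one. Distinguishing $|\zeta|\le s/2$ from $|\zeta|>s/2$, we get $\mathbb E|M_N(s-\zeta)-M_N(s)|\le C\|H\|_2/s$. Hence

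$$\big|\mathbb E[M_N(s)]-\mathbb E\max(\widetilde Y-s\Gamma)\big|\le C2^{-j/2}\|H\|_2\le C2^{-j/4}g_0 .$$

*Step 2: Rare scenarios.* Write $\widetilde Y=\sum_l\widetilde Y_l$, where $\widetilde Y_l$ is defined like $\widetilde Y$ with $h\mathbf 1_{B_l}$ and its mean in place of $h$ and $f$. The processes $\widetilde Y_l$ are independent and centred, and $\widetilde Y_l$ has the covariance of $g_lZ_{Q_l}$. For $l>j$,

$$\mathbb E\|\widetilde Y_l\|_\infty\le2\sqrt N\,4^{-l}\,2^lg_l\le4\cdot2^{j-l}g_l .$$

These terms may therefore be dropped at a total cost of $Ce_j$.

*Step 3: Frequent scenarios.* Fix $l\le j$ and let $m:=4^{-l}N\ge4^{j-l}$. We claim that, for every $\psi:\mathcal X\to\mathbb R$,

$$\big|\mathbb E\max(\psi+\widetilde Y_l)-\mathbb E\max(\psi+g_lZ_{Q_l})\big|\le Cg_lm^{-1/8}.\tag{10}$$

By independence, (10) lets us replace $\widetilde Y_0,\dots,\widetilde Y_j$ one at a time, which proves the lemma.

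Let $T$ be an $m^{-1/2}$-net for $d_{Q_l}$ with $\log|T|\le C\operatorname{Log}m$, and let $\pi$ be a nearest-point map onto $T$. The number $k$ of sample points in $B_l$ is Poisson with mean $3m/4$. Given $k$, apply (5) to the conditional law on $B_l$, with $b=2^{l+1}g_l$ and $\delta=m^{-1/2}$. The fluctuation of $k$ contributes at most $\delta b\,\mathbb E|k-\mathbb Ek|\le b$. Dividing by $\sqrt N$ gives

$$\mathbb E\|\widetilde Y_l-\widetilde Y_l\circ\pi\|_\infty\le Cg_lm^{-1/2}\operatorname{Log}m .$$

By (6), the corresponding error for $g_lZ_{Q_l}$ is at most $Cg_lm^{-1/4}$. It thus suffices to compare maxima over $T$, with the offsets $\psi_y:=\max_{\pi(x)=y}\psi(x)$.

The function $F(z):=\beta^{-1}\log\sum_{y\in T}e^{\beta(\psi_y+z_y)}$ differs from this maximum by at most $\beta^{-1}\log|T|$. Its third derivative in a direction $w$ is at most $8\beta^2\|w\|_\infty^3$ in absolute value.

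The process $\widetilde Y_l$ is distributed as a sum of $N$ i.i.d. centred compound Poisson terms. Each has norm at most $N^{-1/2}2^lg_l(p+P)$, where $p:=\mathbb P^\xi(B_l)\le4^{-l}$ and $P$ is Poisson with mean $p$. The third moments of these norms sum to at most $Cg_l^3m^{-1/2}$. By (6), the same holds when $g_lZ_{Q_l}$ is written as a sum of $N$ i.i.d. Gaussian terms.

The first two moments of the summands agree. Exchanging them one by one and using Taylor's formula therefore bounds the remaining difference by

$$C\big(\beta^{-1}\operatorname{Log}m+\beta^2g_l^3m^{-1/2}\big).$$

The choice $\beta=m^{1/6}/g_l$ proves (10). □

### 3.2 The Gaussian Problem

Inequality (9) can be sharp at any single time scale. The following lemma shows that it cannot be nearly sharp at many scales at once. What matters later is that the exponent $3/2$ is smaller than two. Step 1 of the proof is a quantitative form of the uniqueness argument for Gaussian maximisers in Kim and Pollard (1990) and Caponnetto and Rakhlin (2006).

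**Lemma 2** *Fix $t$ and $s$, and put $\rho_k:=2^k\big(u(t,s)-u(t-4^{-k},s)\big)$ for $k\in\mathbb Z$. Then*

$$\sum_{k\in\mathbb Z}\rho_k^{3/2}\le C.$$

*Proof* By (9), $0\le\rho_k\le C$. It suffices to show that any $K\ge2$ of these numbers sum to at most $C(\log K)^{5/2}$, since the $K$-th largest is then at most $C(\log K)^{5/2}/K$.

Let $L:=\lceil(4v+6)\log_2K\rceil$ and split the indices into residue classes modulo $L$. It remains to prove

$$\sum_{i=1}^m\rho_{k_i}\le C(\log K)^{3/2}\quad\text{whenever } m\le K\text{ and }k_{i+1}\ge k_i+L.\tag{11}$$

Set $k_{m+1}:=k_m+L$ and $\sigma_i:=2^{-k_i}$. Define

$$F:=W_t-s\Gamma,\qquad F_i:=W_{t-\sigma_{i+1}^2}-s\Gamma\quad(0\le i\le m),$$

and let $\mathcal F_i$ be generated by $F_0,\dots,F_i$. Then $F_i=F_{i-1}+\sigma_iZ_i$, where $Z_i$ is independent of $\mathcal F_{i-1}$ and distributed as $Z_{\mu_i}$ for a normalised measure $\mu_i$. Write $d_i:=d_{\mu_i}$.

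Let $x_i$ and $\bar x$ maximise $F_i$ and $F$, with ties broken by a fixed order. We have $\mathbb E\|F-F_i\|_\infty\le C2^{-L}\sigma_i$ and $\max F_i-\max F_{i-1}\le\sigma_iZ_i(x_i)$. Consequently,

$$\rho_{k_i}\le\mathbb E[Z_i(x_i)]+C/K.\tag{12}$$

*Step 1: Later noise hardly moves the maximiser in $d_i$.* Put $\epsilon:=K^{-2}$ and $\eta:=K^{-4v-4}$. Partition $\mathcal X$ into at most $(C/\epsilon)^v$ cells, each within $d_i$-distance $\epsilon$ of a centre. Consider two cells $D,D'$ whose centres satisfy $d_i(y,y')>4\epsilon$.

The variable $\gamma:=(Z_i(y)-Z_i(y'))/d_i(y,y')$ is standard normal. Write $Z_i=\gamma c+Z'$, where $c(x):=\mathbb E[\gamma Z_i(x)]$ and $Z'$ is independent of $\gamma$. The function $c$ is 1-Lipschitz for $d_i$, and $c(y)-c(y')>4\epsilon$. Hence $\min_Dc-\max_{D'}c\ge2\epsilon$.

Given $Z'$ and $F_{i-1}$, the quantity $\sigma_i^{-1}(\max_DF_i-\max_{D'}F_i)$ therefore increases in $\gamma$ with slope at least $2\epsilon$. It lies in $[-\eta,\eta]$ with probability at most $\eta/\epsilon$.

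If $d_i(x_i,\bar x)>6\epsilon$ and $2\|F-F_i\|_\infty\le\eta\sigma_i$, then this event occurs for the cells containing $x_i$ and $\bar x$. A union bound and Markov's inequality give

$$\mathbb P\big(d_i(x_i,\bar x)>6\epsilon\big)\le(C/\epsilon)^{2v}\,\frac\eta\epsilon+\frac{C2^{-L}}{\eta}\le CK^{-2}.$$

*Step 2: Most maximisers are predictable.* The measure $\bar\mu:=m^{-1}\sum_i\mu_i$ is normalised, and $d_i\le\sqrt m\,d_{\bar\mu}$. Let $T$ be an $\epsilon/\sqrt m$-net for $d_{\bar\mu}$ with $\log|T|\le C\log K$. By Step 1, with probability at least $1-C/K$ there is a single $y\in T$ such that $d_i(x_i,y)\le7\epsilon$ for all $i$.

Define

$$p_i:=\min_{y\in T}\mathbb P\big(d_i(x_i,y)>7\epsilon\mid\mathcal F_{i-1}\big),$$

and let $y_i$ be an $\mathcal F_{i-1}$-measurable minimiser. Since $e^p(1-p)\le1$, successive conditioning gives, for each fixed $y\in T$,

$$\mathbb E\prod_{i=1}^me^{p_i}\mathbf 1\{d_i(x_i,y)\le7\epsilon\}\le1 .$$

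Markov's inequality and a union bound over $T$ now yield $\mathbb P\big(\sum_ip_i>\log(K|T|)\big)\le C/K$. As $\sum_ip_i\le K$, it follows that $\sum_i\mathbb E[p_i]\le C\log K$.

*Step 3: A predictable maximiser gains little.* The point $y_i$ is independent of $Z_i$, so $\mathbb E[Z_i(y_i)]=0$. Using (6), with $\|Z_i\|_\infty$ truncated at $C+\sqrt{2\log K}$, we obtain

$$\mathbb E[Z_i(x_i)]\le C\sqrt\epsilon+2\,\mathbb E\big[\|Z_i\|_\infty\mathbf 1\{d_i(x_i,y_i)>7\epsilon\}\big]\le\frac CK+C\sqrt{\log K}\;\mathbb E[p_i].$$

Summing over $i$ and using (12) proves (11). □

**Proposition 1** *Let $0\le s_0\le s_1\le\cdots$ and $a_j:=u(t_j,s_j)-u(t_j,s_{j+1})$. Then $\|a\|_{\ell^q}\le C\|g\|_{\ell^q}$ for $1\le q\le2$.*

*Proof* *The case $q<2$.* Let $j_1<\dots<j_m$ and $j_0:=-1$. Since $u$ is nonnegative and nonincreasing in $s$, summation by parts and (9) give

$$\sum_{i=1}^ma_{j_i}\le\sum_{i=1}^m\big(u(t_{j_i},s_{j_i})-u(t_{j_{i-1}},s_{j_i})\big)\le C\sum_{i=1}^m\sqrt{t_{j_i}-t_{j_{i-1}}}.\tag{13}$$

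Taking consecutive indices proves the case $q=1$.

For $1<q<2$ we argue as in Marcinkiewicz interpolation. If $a_{j_i}>\lambda$ for all $i\le m$, then (13) and the Cauchy–Schwarz inequality yield

$$m\lambda\le C\sum_{g_l>\lambda}g_l+C\Big(m\sum_{g_l\le\lambda}g_l^2\Big)^{1/2}.$$

Thus $\#\{j:a_j>\lambda\}\le C\sum_l\min\{g_l/\lambda,\,g_l^2/\lambda^2\}$. Integrating against $q\lambda^{q-1}d\lambda$ proves the claim.

*The case $q=2$.* Put $s(t):=s_j$ for $t_{j-1}\le t<t_j$, and $U(t):=u(t,s(t))$. The function $U$ is nonnegative and right-continuous, with $U(0)=0$. Its only discontinuities are downward jumps of size $a_j$ at $t_j$. In particular, it is lower semicontinuous.

Let $\rho_k(t)$ be the numbers of Lemma 2 at the point $(t,s(t))$. By the monotonicity of $u$, for $0\le w\le t$,

$$U(t)-U(w)\le C\sqrt{t-w},\qquad\text{and}\qquad U(t)-U(w)\le2^{-k}\rho_k(t)\ \text{ if }t-w\le4^{-k}.\tag{14}$$

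We first assign to each jump an earlier rise of $U$. Fix $\lambda\in2^{\mathbb Z}$ and consider an index $j$ with $2\lambda<a_j\le4\lambda$. With $\nu:=\lceil U(t_j)/\lambda\rceil$, we have $U(t_j)\le\nu\lambda$ and $U(t_j-)>(\nu+1)\lambda$. Let $t^-$ be the last time before $t_j$ at which $U\le\nu\lambda$, and let $t^+:=\inf\{t>t^-:U(t)>(\nu+1)\lambda\}$. Then

$$t^-<t^+<t_j,\qquad U(t^-)=\nu\lambda,\qquad U(t^+)=(\nu+1)\lambda,$$

and $U$ takes values in $(\nu\lambda,(\nu+1)\lambda]$ on $I_j:=(t^-,t^+]$.

For fixed $\lambda$ the intervals $I_j$ are disjoint. Indeed, different values of $\nu$ give disjoint ranges of $U$. If $j<j'$ have the same $\nu$, then $I_{j'}$ lies to the right of $t_j$.

Next we find a time scale at which this rise is visible. For $i\ge0$, let $w_i$ be the last time in $[t^-,t^+]$ at which $U\le\nu\lambda+2^{-i-1}\lambda$, and put $\ell_i:=t^+-w_i$. The sequence $\ell_i$ is nondecreasing and bounded, and $\ell_0\ge\lambda^2/C$ by (14). Let $i$ be the first index with $\ell_{i+1}\le2^{10}\ell_i$. Then $\ell_i\ge2^{10i}\lambda^2/C$.

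Choose $k$ with $4^{-k-1}<\ell_{i+1}\le4^{-k}$. For $t\in(w_i,t^+]$ we have $U(t)-U(w_{i+1})\ge2^{-i-2}\lambda$, and hence $\rho_k(t)\ge2^{k-i-2}\lambda$ by (14). Since $2^k\ge\ell_i^{-1/2}/C$,

$$\ell_i\,(2^{k-i-2}\lambda)^{3/2}\ge\frac{\ell_i^{1/4}\,2^{-3i/2}\lambda^{3/2}}{C}\ge\frac{2^i\lambda^2}{C}.$$

Therefore

$$a_j^2\le C\sum_{i\ge0}2^{-i}\sum_{k\in\mathbb Z}\int_{I_j}(2^{k-i-2}\lambda)^{3/2}\,\mathbf 1\{2^{k-i-2}\lambda\le\rho_k(t)\}\,dt .$$

Sum first over the indices $j$ belonging to one $\lambda$, using disjointness. Then sum over $\lambda\in2^{\mathbb Z}$. For fixed $i$, $k$ and $t$, the latter sum is geometric and at most $C\rho_k(t)^{3/2}$. With $t_\infty:=\sum_lg_l^2$, Lemma 2 gives

$$\sum_ja_j^2\le C\int_0^{t_\infty}\sum_k\rho_k(t)^{3/2}\,dt\le C\sum_lg_l^2.\qquad\square$$

### 3.3 Summability of the Optimality Gap

We now return to an arbitrary feasible set.

**Theorem 1** *Assume (E1)–(E2) and let $1\le q\le2$. Then*

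$$\sum_{j\ge0}\ \max_{4^j\le N<4^{j+1}}\big(\sqrt N\,\mathbb E[R_N]\big)^q\le C\|H\|_{2,q}^q,\tag{15}$$

*where $C$ depends only on $A$, $v$ and $q$. In particular, any solutions $\hat x_N^*$ of (2) satisfy*

$$\sum_{N\ge1}\big(\mathbb E[\Gamma(\hat x_N^*)]\big)^2\le C\,\mathbb E[H^2]\qquad\text{and}\qquad\sum_{N\ge1}\frac{\mathbb E[\Gamma(\hat x_N^*)]}{\sqrt N}\le C\int_0^\infty\!\sqrt{\mathbb P(H>y)}\,dy.\tag{16}$$

*Proof* The case $\|H\|_2=0$ is trivial. Suppose first that $\mathcal X$ is finite. For $4^j\le N<4^{j+1}$, identity (7), the monotonicity of $M_N$ and Lemma 1 give

$$\sqrt N\,\mathbb E[R_N]\le2\big(u(t_j,2^{j-1})-u(t_j,2^{j+1})\big)+Ce_j .$$

Apply Proposition 1 with $s_j=2^{j-1}$ and with $s_j=2^j$. Young's convolution inequality gives $\|e\|_{\ell^q}\le C\|g\|_{\ell^q}$. Together with (8), this proves (15).

In general, take finite sets increasing to $\mathcal X_0$. They satisfy (E2) with the same $A$, $v$ and $H$. By (E1) and dominated convergence, the corresponding values of $\inf f$, $\inf\hat f_N$ and $\sup(f-2\hat f_N)$ converge to those for $\mathcal X$. So does $R_N$, and Fatou's lemma yields (15).

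Finally, $\Gamma(\hat x_N^*)\le R_N$ and $\sum_{4^j\le N<4^{j+1}}1/N\le3$. Hence (16) follows from the cases $q=2$ and $q=1$. □

**Remark 1** The terms of a convergent series tend to zero, so (15) contains the rate $\mathbb E[\Gamma(\hat x_N^*)]=o(N^{-1/2})$ under (E1)–(E2). It also gives a statement that is uniform over problems with given $A$ and $v$. The expected gap can exceed $\epsilon\|H\|_2/\sqrt N$ in at most $C/\epsilon^2$ of the blocks $[4^j,4^{j+1})$.

## 4 Attainable Rates

### 4.1 The Integral Test

**Theorem 2** *Let $1\le q\le2$, and let $\{r_N\}$ be positive and nonincreasing. Then $\{r_N\}$ is a lower rate of some problem satisfying (E1)–(E2) and $\|H\|_{2,q}<\infty$ if and only if*

$$\sum_{N\ge1}\frac{(\sqrt N\,r_N)^q}{N}<\infty.\tag{17}$$

*For $q=2$, this condition reads $\sum r_N^2<\infty$.*

*Proof* Necessity follows from Theorem 1. For sufficiency, put $\Delta_k:=41\,r_{4^k}$ for $k\ge0$, and $\Delta_{-1}:=0$. By (17) and monotonicity, $\{2^k\Delta_k\}\in\ell^q$.

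Let $\xi=(\kappa,\eta)$, where $\mathbb P(\kappa=k)=4^{-k-1}$ for $k\ge0$, $\mathbb P(\kappa=-1)=2/3$, and $\eta$ is an independent symmetric sign. On $\mathcal X=\{x_0,x_1,\dots\}\cup\{x_\infty\}$, define

$$h(x_k,\xi):=\Delta_k\big(1-4^{k+1}\eta\,\mathbf 1\{\kappa=k\}\big),\qquad h(x_\infty,\xi):=0.\tag{18}$$

Then $\Gamma(x_k)=\Delta_k$. Problem (2) always has a solution, because $\hat f_N(x_\infty)=0$ and only finitely many values of $\hat f_N$ are negative.

An envelope is $H=\Delta_0+4^{\kappa+1}\Delta_\kappa$. Since $\mathbb P(\kappa>k)<4^{-k-1}$,

$$2^{-k}H^*(4^{-k-1})\le2^{-k}\Delta_0+4\sum_{l\le k}2^{l-k}\,2^l\Delta_l .$$

By (3) and Young's inequality, $\|H\|_{2,q}<\infty$.

The nonconstant parts of the functions (18) have disjoint supports. For any $Q$, at most $4/\epsilon^2$ of them therefore have norm above $\frac\epsilon2\|H\|_{L_2(Q)}$. All the other functions are covered by balls centred at a grid of $O(1/\epsilon)$ constants in $[0,\Delta_0]$. Hence (E2) holds with $v=2$.

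Now let $4^k\le N<4^{k+1}$. Consider the event that exactly one sample point has $\kappa_i\ge k$, and that this point equals $(k,1)$. Its probability is

$$\frac N2\,4^{-k-1}\Big(1-\frac{4^{-k}}3\Big)^{N-1}\ge\frac18\Big(\frac23\Big)^4>\frac1{41}.$$

On this event, $\hat f_N(x_k)<0$ and $\hat f_N(x_l)\ge0$ for $k<l\le\infty$. Every solution then has gap at least $\Delta_k\ge41\,r_N$. □

### 4.2 Lipschitz Problems

**Theorem 3** *Consider problems on compact sets $\mathcal X\subset\mathbb R^n$ that satisfy (A1)–(A2).*

*a) With a constant $C_n$ that depends only on $n$,*

$$\sum_{N\ge1}\big(\mathbb E[\Gamma(\hat x_N^*)]\big)^2\le C_n\operatorname{diam}(\mathcal X)^2\,\mathbb E[G^2].$$

*b) Let $\alpha\ge0$. The sequence $N^{-1/2}(\operatorname{Log}N)^{-\alpha}$ is a lower rate in some dimension if and only if $\alpha>1/2$. It is a lower rate in dimension $n$ whenever $\alpha>1/2+1/n$.*

*c) Fix $n\ge1$ and $\delta>0$. A positive nonincreasing sequence $\{r_N\}$ is a lower rate of some problem with $\mathbb E[G^{2+\delta}]<\infty$ if and only if $\sum r_N/\sqrt N<\infty$. The problem can then be taken one-dimensional and strictly convex, with Gaussian $\xi$.*

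*Proof* Assertion a) and the necessity in b) and c) follow from (16) with $H=\operatorname{diam}(\mathcal X)G$.

For the sufficiency in b), let $\alpha>1/2+1/n$ and choose $1/n<\beta<\alpha-1/2$. We embed example (18) in $\mathbb R^n$. For each $i\ge0$, place the $2^i$ points $x_k$ with $2^i\le k+1<2^{i+1}$ on a regular grid in a cube of side $2^{-i(\beta-1/n)}$. Line up these cubes, leaving after each a gap equal to its side. The sides are summable, so the cubes converge to a point, which we take as $x_\infty$.

The resulting set is compact. For some $c>0$, each $x_k$ is at distance at least $c(k+1)^{-\beta}$ from all other points. Since $\Delta_k=O(2^{-k}(k+1)^{-\alpha})$, the Lipschitz condition holds with $G$ a constant multiple of $1+(\kappa+1)^\beta4^\kappa\Delta_\kappa$. Its second moment is finite because $\sum_k(k+1)^{2\beta-2\alpha}<\infty$.

For the sufficiency in c), let $\chi$ be continuous and strictly increasing on $[0,2]$, with $\chi(0)=0$. Let $\xi$ be standard normal, with distribution function $\Phi$, and put

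$$\mathcal X:=[0,\chi(2)],\qquad h(x,\xi):=\int_0^x\chi^{-1}(y)\,dy-x\xi.\tag{19}$$

This objective is strictly convex, $G=2+|\xi|$ is a Lipschitz modulus, and (1) has the unique solution $0$. The solution of (2) is $\chi(z_N)$, where $z_N$ is the projection of the sample mean $\bar\xi_N$ onto $[0,2]$.

Let $r(w):=r_{\max\{1,\lfloor w^{-2}\rfloor\}}$, which is nondecreasing in $w$. We have

$$\int_0^1\frac{r(w)}{w^2}\,dw=\sum_Nr_N\big(\sqrt{N+1}-\sqrt N\big)<\infty .$$

We may therefore take $\chi(z):=\lambda\int_0^zr(w)w^{-2}dw$ with $\lambda:=1/(\Phi(-2)\log2)$. A change of variables gives

$$\Gamma(\hat x_N^*)=\lambda\int_0^{z_N}\frac{r(w)}{w}\,dw .$$

The event $\bar\xi_N\ge2/\sqrt N$ has probability $\Phi(-2)$. On it, the range of integration contains $[N^{-1/2},2N^{-1/2}]$, so the gap is at least $\lambda r_N\log2$. □

For $n\ge3$, part b) allows the lower rate $1/(\sqrt N\operatorname{Log}N)$, while part c) excludes it. The step from $2$ to $2+\delta$ moments thus changes the set of possible rates, although the central limit theorem and the law of the iterated logarithm hold in both cases.

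## 5 Further Implications

### 5.1 Rates at Most Sample Sizes

A set $S\subset\mathbb N$ has logarithmic density zero if $\sum_{k\in S,\,k\le N}1/k=o(\log N)$.

**Corollary 1** *Assume (E1)–(E2) and let $\epsilon>0$.*

*a) The set of $N$ with $\mathbb E[\Gamma(\hat x_N^*)]>\epsilon/\sqrt{N\operatorname{Log}N}$ has logarithmic density zero.*

*b) If $\|H\|_{2,1}<\infty$, then almost surely $\sum_N\Gamma(\hat x_N^*)/\sqrt N<\infty$, and the set of $N$ with $\Gamma(\hat x_N^*)>\epsilon/(\sqrt N\operatorname{Log}N)$ has logarithmic density zero.*

*Proof* The series in b) has finite mean by (16). In both cases it follows from (16) that $1/(N\operatorname{Log}N)$ is summable over the exceptional set. Kronecker's lemma completes the proof. □

For binary classification with a pointwise measurable class of VC dimension $d$, we may take $H=1$. The expected excess risk $\mathcal E_N$ of any empirical risk minimiser then satisfies

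$$\sum_{N\ge1}\frac{\mathcal E_N}{\sqrt N}\le C_d$$

for every distribution. Theorem 1 thus strengthens the upper bound of Hanneke and Xu (2025). It also shows that "infinitely often" in their lower bound cannot be replaced by "for all large $N$".

Yang and Yuan (2026) exhibit a linear problem with Gaussian data whose local minimax regret has order $1/(\sqrt N\log N)$. That regret is a worst case over means which vary with $N$. By Theorem 3c), the expected SAA gap cannot have this order at any fixed mean.

### 5.2 Optimal Values and General Donsker Classes

The tests are specific to the gap of the solutions, and they need more than a central limit theorem.

**Proposition 2** *Let $\{r_N\}$ be positive and nonincreasing, with $r_N=o(N^{-1/2})$.*

*a) Some problem of the form (19) satisfies $f^*-\mathbb E[\hat f_N^*]\ge r_N$ for all $N$.*

*b) The sequence $\{r_N\}$ is a lower rate of a problem in which $\mathcal X$ is a compact metric space, $h$ is bounded, and $h(\cdot,\xi)-f$ satisfies the central limit theorem in $C(\mathcal X)$.*

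*Proof* a) Choose $\chi$ with $\chi(N^{-1/2})\ge\sqrt N\,r_N/\Phi(-2)$ for all $N$. We always have $\hat f_N^*\le0=f^*$. If $\bar\xi_N\ge2/\sqrt N$, evaluating $\hat f_N$ at $\chi(N^{-1/2})$ gives $\hat f_N^*\le-\chi(N^{-1/2})/\sqrt N$. Taking expectations proves the claim.

b) Choose $\epsilon_k\downarrow0$ such that $\epsilon_{k+2}\ge2^{k+8}r_N$ whenever $4^{k-1}<N\le4^k$. Let $\xi=(\theta,\eta)$, with $\theta$ uniform on $[0,1)$ and $\eta$ an independent symmetric sign.

A decision of level $k\ge0$ is a function $x:[0,1)\to\{\pm1\}$ that is constant on each of $4^k$ equal cells. Its cost is

$$h\big((k,x),\xi\big):=2^{-k}\epsilon_k\big(\tfrac18-\eta\,x(\theta)\big).$$

Let $\mathcal X$ be the one-point compactification of this discrete set, with cost zero at the added point.

Put $T_{N,k}:=\max_xN^{-1}\sum_{i\le N}\eta_ix(\theta_i)\in[0,1]$, where the maximum is over level $k$. Summing over the cells gives $\mathbb E[T_{N,k}]\le2^k/\sqrt N$. The Efron–Stein inequality gives $\operatorname{Var}(T_{N,k})\le1/N$. The supremum of $\sqrt N|\hat f_N-f|$ over all levels $k\ge K$ therefore has mean at most $3\epsilon_K$, uniformly in $N$. Each level is finite, so the central limit theorem holds in $C(\mathcal X)$.

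Let $4^{k-1}<N\le4^k$. Counting the sample points that are alone in their cell shows that $\mathbb E[T_{N,k}]\ge(1-4^{-k})^{N-1}\ge1/e$. Hence $T_{N,k}\ge1/4$ with probability at least $1/8$. On this event $\hat f_N^*\le-2^{-k-3}\epsilon_k$, a value that only levels $l\le k+2$ can reach. The gap of every solution is then at least $2^{-k-5}\epsilon_{k+2}\ge8r_N$. □

## 6 Conclusion

For objectives with polynomial covering numbers, we have determined which nonincreasing sequences can bound the expected SAA optimality gap from below. The condition is $\sum r_N^2<\infty$ for a square-integrable envelope and $\sum r_N/\sqrt N<\infty$ for an envelope in $L_{2,1}$, with exact tests in between. The upper bounds require no convexity, uniqueness or growth condition.

Two questions remain open. First, under (A1)–(A2) in a fixed dimension $n$, our results only place the critical exponent $\alpha$ in $N^{-1/2}(\log N)^{-\alpha}$ between $1/2$ and $\min\{1,\frac12+\frac1n\}$. Second, square summability has been proved for the expected gaps, and we do not claim it for individual sample paths.

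## References

Banholzer D, Fliege J, Werner R (2022) On rates of convergence for sample average approximations in the almost sure sense and in mean. Mathematical Programming 191:307–345

Bartlett PL, Mendelson S (2006) Empirical minimization. Probability Theory and Related Fields 135:311–334

Caponnetto A, Rakhlin A (2006) Stability properties of empirical risk minimization over Donsker classes. Journal of Machine Learning Research 7:2565–2583

Chatterjee S (2005) A simple invariance theorem. arXiv:math/0508213

Chernozhukov V, Chetverikov D, Kato K (2014) Gaussian approximation of suprema of empirical processes. The Annals of Statistics 42:1564–1597

Friedman N, Katz M, Koopmans LH (1966) Convergence rates for the central limit theorem. Proceedings of the National Academy of Sciences of the USA 56:1062–1065

Guo D, Shamai S, Verdú S (2005) Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory 51:1261–1282

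Hanneke S, Moran S (2026) A theory of universal agnostic learning. arXiv:2601.20961

Hanneke S, Xu M (2025) Universal rates of ERM for agnostic learning. arXiv:2506.14110

Kim J, Pollard D (1990) Cube root asymptotics. The Annals of Statistics 18:191–219

Koltchinskii V (2006) Local Rademacher complexities and oracle inequalities in risk minimization. The Annals of Statistics 34:2593–2656

Ledoux M, Talagrand M (1991) Probability in Banach Spaces: Isoperimetry and Processes. Springer, Berlin

Mak WK, Morton DP, Wood RK (1999) Monte Carlo bounding techniques for determining solution quality in stochastic programs. Operations Research Letters 24:47–56

Nguyen HD, Westerhout J, Guo X (2026) On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153

Shapiro A (1991) Asymptotic analysis of stochastic programs. Annals of Operations Research 30:169–186

van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer, New York

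Yang H, Yuan M (2026) Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007
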